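# On the Least Maximum Standardized Deviation Between a Histogram and the Underlying Density

Claude

*Autonomous unpublished manuscript*

**Summary.** Under the usual regularity conditions, the worst cell of a histogram with cell width $h$ is off by about $(2\log 1/h)^{1/2}$ standard errors. We determine how far this can be lowered by choosing the cells after seeing the data. Take $k$ observations from a density bounded away from $0$ and $\infty$ on $[0,1]$. Allow all partitions of that interval with cell widths between $k^{-b}$ and $k^{-a}$, where $0<a<b\le 1$. The least possible maximum of the standardized sampling errors converges in probability to the largest zero of the Hermite function of order $b/(b-a)$. If bias is included and all partitions are allowed, the limit is $0.5508\ldots$, for every density which is positive, absolutely continuous and nonconstant on $[0,1]$.

## 1. Introduction

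Let $k$ independent observations be taken from a density $f$, and plotted as a histogram. Freedman and Diaconis [7] found the limiting distribution of the maximum deviation for smooth $f$ and cells of common width $h$. To first order, the worst sampling error is $(2\log 1/h)^{1/2}$ standard errors. How much of this is due to the choice of cells? How much would remain if the cells were picked by someone who had seen the data and knew $f$? It turns out that the logarithm can be removed, leaving a positive constant which can be computed.

The histogram will be drawn on $[0,1)$, which need not carry all the mass. Throughout, suppose

$$0<f_*\le f(x)\le f^*<\infty\qquad\text{for }0\le x\le1. \tag{1.1}$$

A *cell* is an interval $I=[s,t)\subset[0,1)$, of width $|I|>0$. A *partition* $\pi$ divides $[0,1)$ into finitely many cells. Let $N_I$ be the number of observations in $I$, and put

$$p_I=\int_I f,\qquad Z_I=(N_I-kp_I)/\sqrt{kp_I}. \tag{1.2}$$

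For equal cells, these are the variables $Z_{hj}$ of [7]. The Hermite function of order $\nu$ is $\psi_\nu(x)=e^{x^2/4}D_\nu(x)$, where $D_\nu$ is the parabolic cylinder function. It is determined by

$$\psi_\nu''-x\psi_\nu'+\nu\psi_\nu=0,\qquad \psi_\nu(x)/x^\nu\to1\quad\text{as }x\to\infty. \tag{1.3}$$

For integer $\nu$ it is the Hermite polynomial. Write $\zeta(\nu)$ for its largest zero. As is well known, $\zeta$ is continuous and strictly increasing on $[1,\infty)$, and runs from $0$ to $\infty$.

(1.4) **Theorem.** *Assume* (1.1), *and fix* $0<a<b\le1$. *Let* $\pi$ *range over the partitions with* $k^{-b}\le|I|\le k^{-a}$ *for every cell. Then both*

$$\inf_\pi\max_{I\in\pi}Z_I\qquad\text{and}\qquad\inf_\pi\max_{I\in\pi}|Z_I|$$

*converge in probability to* $\zeta\big(b/(b-a)\big)$. *If* $b=1$, *the limit is unchanged when the lower bound on the widths is dropped.*

For instance, with no cell wider than $k^{-1/2}$, the best that can be done is one standard error. With no cell wider than $k^{-2/3}$, it is $\sqrt3$. A wide range of widths is essential: if $0<a<1$ and all widths are $k^{-a+o(1)}$, the theorem implies that the maximum tends to infinity in probability, however the cells are placed.

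Next, bring in the bias. For $x\in I\in\pi$, the height of the histogram is $H_\pi(x)=N_I/(k|I|)$. Measure its deviation from $f$ in true or in estimated standard errors:

$$\Delta_\pi(x)=\sqrt{k|I|}\,\frac{H_\pi(x)-f(x)}{\sqrt{f(x)}},\qquad \tilde\Delta_\pi(x)=\sqrt{k|I|}\,\frac{H_\pi(x)-f(x)}{\sqrt{H_\pi(x)}}. \tag{1.5}$$

The second normalization is Smirnov's [15]; it equals $-\infty$ on an empty cell. No restriction on the widths is needed now.

(1.6) **Theorem.** *Suppose* $f$ *is positive, absolutely continuous and nonconstant on* $[0,1]$. *Let* $\pi$ *range over all partitions. Then both*

$$\inf_\pi\sup_x\Delta_\pi(x)\qquad\text{and}\qquad\inf_\pi\sup_x|\Delta_\pi(x)|$$

*converge in probability to* $\zeta(3/2)=0.5508\ldots$. *The same holds for* $\tilde\Delta_\pi$.

For such $f$, with probability tending to one, error bars of $0.55$ standard errors miss the density somewhere, whatever the cells. Bars of $0.56$ standard errors cover it everywhere, for suitable cells. If $f$ also has a bounded second derivative near $[0,1]$, such cells can be found from the data alone: see (4.5). These statements concern standardized deviations. Narrow cells have large standard errors, and no gain in absolute accuracy is claimed.

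Here is the reason for the constant. Each point must lie in some cell. There are exceptional points at which the empirical process rises faster than $c$ times a square root, on both sides and at every permitted scale. Any cell covering such a point has $Z_I$ at least about $c$. If $c=\zeta(\nu)$, each of the $k^b$ possible sites is exceptional with chance about $k^{-(b-a)\nu}$, so the threshold is $\nu=b/(b-a)$. Section 2 makes this precise. The main task, carried out in Sect. 3, is to show that above the threshold nothing else prevents good cells from being fitted end to end. Section 4 deals with bias, and Sect. 5 gives examples. Fluctuations around the limits are not studied.

Earlier limit theorems for the maximum deviation concern cells fixed in advance: see [7, 15] and the references in [7]. Maillard [13] has minimax lower bounds in the uniform norm for histogram models on a given partition. Li, Munk, Sieling and Walther [12] choose cells from the data, and control standardized errors over many intervals at once; their benchmark for intervals of probability $p$ is $(2\log e/p)^{1/2}$. We know of no previous determination of the infima in (1.4) or (1.6).

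Several ingredients of the proofs are old. Square-root boundaries were studied by Blackwell and Freedman [1] and Breiman [2]. For the one-sided case, see Uchiyama [16], and for recent results on random walks, Denisov et al. [5]. The exceptional points are two-sided relatives of those in the work of Davis [4] and Greenwood and Perkins [9] on Brownian slow points. At $c=0$ they become points of increase [6], and Sect. 2 counts them much as Peres [14] does. The stopping times in (3.1) are in the spirit of Burdzy [3]. The proof of (3.3) uses a block recursion of the kind familiar in percolation.

The rest of this section collects some tools. Constants $C$ may depend on $f$ and on the fixed parameters. For $c>0$, define $\nu(c)$ by $\zeta(\nu(c))=c$, and abbreviate

$$\lambda=\nu(c)/2>1/2.$$

Let $B$ be standard Brownian motion. The basic estimate is

$$C^{-1}T^{-\lambda}\le P\{B(u)>c\sqrt u\text{ for }1\le u\le T\}\le T^{-\lambda},\qquad T\ge1. \tag{1.7}$$

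Compare [16]. Indeed, $e^{-s/2}B(e^s)$ is a stationary reversible diffusion with generator $\frac12(y''-xy')$. When it is killed at $c$, the ground state is $\psi_{\nu(c)}$, with eigenvalue $-\lambda$. So (1.7) follows from the spectral theorem.

Take a Poisson process of rate one. Let $X(t)$ be the number of points in $(0,t)$, minus $t$. For $r\ge1$, put $X_r(u)=r^{-1/2}X(ru)$. Since $E\exp\{\pm X_r(1)\}\le e$,

$$P\{|X_r(1)|>x\}\le6e^{-x}. \tag{1.8}$$

By the theorem of Komlós, Major and Tusnády [10], $X$ and $B$ can be coupled so that $\sup_{t\le T}|X(t)-B(t)|$ exceeds $C\log T+x$ with chance at most $Ce^{-x/C}$, for $T\ge1$ and $x>0$. So $X_r$ can be coupled to a Brownian motion $B$ with uniform error on $[0,1]$ tending to $0$ in probability as $r\to\infty$. Also, for every $K$,

$$P\Big\{\sup_{u\le n}|X_r(u)-B(u)|>\log^2n\Big\}=O(n^{-K}),\quad\text{uniformly in }r\ge1. \tag{1.9}$$

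In the *Poisson model*, with probability $P^*$, the sample is replaced by a Poisson process of intensity $kf$. The map $x\mapsto k\int_0^xf$ then makes the rate one. It takes a cell $I$ to an interval $[s,t)$ of length $kp_I$, and $Z_I=[X(t)-X(s)]/\sqrt{t-s}$.

(1.10) **Lemma.** *If an event* $E$ *is determined by the data points in an interval* $J$ *with* $p_J\le2/3$, *then* $P(E)\le CP^*(E)$.

*Proof.* $P$ is $P^*$ conditioned on there being $k$ points in all, an event of chance at least $1/(C\sqrt k)$. The number of points outside $J$ is independent of the points inside, and is Poisson with mean at least $k/3$. So it takes any particular value with chance at most $C/\sqrt k$. □

(1.11) **Lemma.** *Fix positive* $c$, $\varepsilon$ *and* $\eta$.

(a) *If* $n$ *is large enough, then for all* $r\ge1$ *and all integers* $1\le i\le n$,

$$P\{|X_r(j)|>c\sqrt j-\log^2n\text{ for }j=0,\dots,i-1\}\le n^\varepsilon i^{-\lambda}.$$

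(b) *Let* $g_r(n)=P\{X_r(u)>c\sqrt u-\eta\text{ for }0\le u\le n\}$. *Then* $g_r(n)=n^{-\lambda+o(1)}$ *as* $n\to\infty$, *uniformly in* $r\ge1$.

*Proof.* Put $L=\log^5n$.

*Part* (a). The bound is trivial for $i<L$, so let $i\ge L$. Choose $0<c'<c$ with $\nu(c')/2>\lambda-\varepsilon/2$. Except for an event of chance $O(n^{-K})$, the error in (1.9) is at most $\log^2n$, and so is the oscillation of $B$ on each $[j,j+1]$ with $j<n$. The event in (a) then forces

$$|B(u)|>c\sqrt u-c-3\log^2n>c'\sqrt u\qquad\text{for }L\le u\le i.$$

In particular, $B$ keeps one sign there. By (1.7) and scaling, the chance of this is at most $2L^\lambda n^{\varepsilon/2}i^{-\lambda}$. Take $K=\lambda$ to finish.

*Part* (b). The upper bound follows from (a). For the lower bound, let $\beta$ be the infimum over $r\ge1$ of

$$P\{X_r(u)>c\sqrt u-\eta\text{ on }[0,1],\text{ and }X_r(u)>c\sqrt u\text{ on }[\tfrac12,1]\}.$$

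Then $\beta>0$. For $r$ beyond some $r_0$, this follows from the Brownian approximation. For $r\le r_0$, the event occurs whenever more than $r_0+c\sqrt{r_0}$ Poisson points fall in $(0,\delta)$, where $\delta<1/2$ and $\delta+c\sqrt\delta<\eta$.

Cover $[0,L]$ by $[0,1]$ and $O(\log L)$ intervals $[2^{j-1},2^j]$. By scaling, the inequality defining $g_r(n)$ holds throughout any one of these with chance at least $\beta$. For any $c''>c$, it holds throughout $[L,n]$ with chance at least $n^{-\nu(c'')/2}$ when $n$ is large, by (1.7) and (1.9). All these events are preserved by adding Poisson points. Such events are positively correlated, by Harris's inequality [11, Chap. 20]. Hence

$$g_r(n)\ge\beta^{O(\log L)}\,n^{-\nu(c'')/2}.$$

The first factor is $n^{-o(1)}$. Let $c''$ decrease to $c$. □

## 2. The Lower Bound

The exceptional points can be found inside any prescribed set of positive measure. This will be used in Sect. 4.

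(2.1) **Proposition.** *Assume* (1.1). *Fix* $0<a<b\le1$, $\ 0<c<\zeta(b/(b-a))$, $\ \eta>0$, *and a Borel set* $A\subset(0,1)$ *of positive measure. With probability tending to one, there is a data point in* $A$ *such that every cell* $I$ *containing it, of width at most* $k^{-a}$, *satisfies*

$$N_I-kp_I>c\sqrt{kp_I}+1-2\eta k^{(1-b)/2}. \tag{2.2}$$

*Proof.* Shrink $A$ so that its closure is interior to an interval $J\subset[0,1]$ with $p_J\le2/3$. For large $k$ the event depends only on the points in $J$, so by (1.10) we may work in the Poisson model. Transform to rate one, and extend the Poisson process to the whole line. The set $A$ goes into a set $A'$ of measure $|A'|\ge kf_*|A|$. The cells in question go into intervals of length at most $rn$, where

$$r=k^{1-b},\qquad n=f^*k^{b-a}.$$

Call $y$ a *pinch* if, for every $u\in[0,n]$, each of the open intervals $(y-ru,y)$ and $(y,y+ru)$ contains more than $ru+\sqrt r(c\sqrt u-\eta)$ points. Suppose $y$ is both a Poisson point and a pinch. Consider an interval $[y-ru,y+rv)$ with $u\ge0$, $v>0$ and $u+v\le n$. Its count exceeds its length by more than

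$$1+\sqrt r\,(c\sqrt u+c\sqrt v-2\eta)\ge1+c\sqrt{r(u+v)}-2\eta\sqrt r.$$

This is (2.2). So let $Y$ be the number of Poisson points in $A'$ which are pinches. It must be shown that $P^*\{Y=0\}\to0$.

By Mecke's formula [11, Chap. 4], $EY$ is the integral over $A'$ of the chance that $y$ is a pinch when a point is added at $y$. Similarly, $EY(Y-1)$ is the integral over $A'\times A'$ of the chance that $y$ and $y'$ are both pinches when points are added at both. The two sides of a point are independent, so

$$EY=|A'|\,g_r(n)^2.$$

Write $|y-y'|=2rv$. If $v>n$, the integrand in $EY(Y-1)$ is $g_r(n)^4$. If $v\le n$, keep the two outward conditions in full, and keep the two inward conditions only as far as the midpoint. These four conditions involve disjoint open intervals, none containing $y$ or $y'$. So the integrand is at most $g_r(n)^2g_r(v)^2$. Therefore

$$\operatorname{Var}Y\le EY\Big[1+4r\int_0^\infty g_r(v)^2\,dv\Big]\le Cr\,EY,$$

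by (1.11b), because $2\lambda>1$. Chebyshev's inequality and (1.11b) now give

$$P^*\{Y=0\}\le\frac{Cr}{|A'|\,g_r(n)^2}\le k^{-b+(b-a)\nu(c)+o(1)}\to0.\qquad\square$$

This proves the lower bounds in (1.4). Indeed, every partition has a cell containing the point given by (2.1). If that cell has width at least $k^{-b}$, then $Z_I>c-2\eta/\sqrt{f_*}$, and $\eta$ is arbitrary. If $b=1$, take $\eta=1/4$. Then (2.2) gives $Z_I>c$, no matter how narrow the cell.

## 3. The Upper Bound

A *$c$-chain* for a function $w$, from $s$ to $t$, is a finite sequence $s=t_0<t_1<\dots<t_m=t$ with

$$|w(t_i)-w(t_{i-1})|\le c\sqrt{t_i-t_{i-1}}\qquad\text{for all }i.$$

The numbers $t_i-t_{i-1}$ are its *steps*. In the Poisson model, a $c$-chain for $X$ corresponds to a run of adjacent cells with $|Z_I|\le c$.

The argument has three stages. Chains are first constructed for Brownian motion. Next, the chance that $X$ has no chain across a long interval is estimated. Finally, chains are joined together.

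(3.1) **Lemma.** *For each* $c>0$, *Brownian motion almost surely has a* $c$*-chain from* $0$ *to* $1$.

*Proof.* Fix $\delta>0$ and put $\sigma_0=y_0=0$. For $i\ge1$, define

$$\tau_i=\inf\{t\ge\sigma_{i-1}+\delta:B(t)=y_{i-1}\},\qquad \ell_i=\tau_i-\sigma_{i-1},$$

$$y_i=y_{i-1}+c\sqrt{\ell_i},\qquad\sigma_i=\inf\{t\ge\tau_i:B(t)=y_i\}.$$

Then $\sigma_0,\dots,\sigma_i$ is a $c$-chain. By the strong Markov property and the arcsine law, the variables $\xi_i=\sqrt{\ell_i/\delta}$ are independent, with

$$P\{\xi_i>x\}=\tfrac2\pi\arcsin(1/x)\qquad\text{for }x\ge1.$$

Thus $P\{\xi_i>x\}\le1/x$, while $E\xi_i=\infty$.

Fix $\varepsilon>0$, and let $m$ be the integer part of $\varepsilon^2/\sqrt\delta$. The chance that $\ell_i>\varepsilon^2$ for some $i\le m$ is at most $m\sqrt\delta/\varepsilon\le\varepsilon$. Because the mean is infinite, the law of large numbers shows that

$$y_m=c\sqrt\delta\,(\xi_1+\dots+\xi_m)\to\infty\quad\text{in probability as }\delta\to0.$$

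Let $B^*=\max_{[0,1]}B$. For small $\delta$, there is thus an event of chance at least $1-2\varepsilon$ on which $\ell_1,\dots,\ell_m\le\varepsilon^2$ and $y_m>B^*$. On this event, $\sigma_{i-1}\le1<\sigma_i$ for some $i\le m$.

Let $\omega$ be the modulus of continuity of $B$ on $[0,1]$. Take $t\le1$, so that $\sigma_{j-1}\le t\le\sigma_j$ for some $j\le i$. If $t\le\tau_j$, then $B(t)\le y_{j-1}+\omega(\varepsilon^2)$. Otherwise, $B(t)\le y_j\le y_{j-1}+c\varepsilon$. Hence $B^*\le y_{i-1}+\omega(\varepsilon^2)+c\varepsilon$. Now suppose also that

$$0<B(1)<B^*-\omega(\varepsilon^2)-c\varepsilon. \tag{3.2}$$

Then $y_{j-1}<B(1)\le y_j$ for some $j\le i-1$. Since $\tau_j\le1$,

$$0<B(1)-B(\sigma_{j-1})\le c\sqrt{\ell_j}\le c\sqrt{1-\sigma_{j-1}}.$$

So $\sigma_0,\dots,\sigma_{j-1},1$ is a $c$-chain.

Almost surely, $B^*>B(1)$. As $\varepsilon\to0$, therefore, the event (3.2) increases to $\{B(1)>0\}$, up to a null set. So a chain exists almost surely on $\{B(1)>0\}$. The case $B(1)<0$ is symmetric. □

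Fix $c>0$. For real $n\ge1$, call $[s,t]$ *$n$-good* if $X$ has a $c$-chain from $s$ to $t$ whose steps are all at least $(t-s)/n$. This depends only on the Poisson points in $[s,t)$. Put

$$Q(n)=\sup_{T\ge n}P\{[0,T]\text{ is not }n\text{-good}\}.$$

Plainly, $Q$ is nonincreasing.

(3.3) **Proposition.** *Let* $\theta=\min(\lambda,2\lambda-1)$. *Then* $Q(n)\le n^{-\theta+o(1)}$ *as* $n\to\infty$.

*Proof.* First, $Q(n)\to0$. Indeed, if $\varepsilon$ is small, (3.1) shows that with chance near one, $B$ has a $(c/2)$-chain from $0$ to $1$ with all steps at least $\varepsilon$. This is a $c$-chain for $X_T$, provided $|X_T-B|\le c\sqrt\varepsilon/4$ on $[0,1]$. Under the coupling, the last event has chance near one for all large $T$.

Next comes a recursion. Fix $0<\theta'<\theta$ and $K>0$. We claim that for all sufficiently large integers $M$, and all $n\ge1$,

$$Q(Mn)\le M^2Q(n)^2+\tfrac13M^{-\theta'}Q(n)+M^{-K}. \tag{3.4}$$

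Take $T\ge Mn$, and cut $[0,T]$ into $M$ blocks of length $r=T/M\ge n$. Call a block *bad* if it is not $n$-good. Blocks are bad independently, each with chance at most $Q(n)$. If none is bad, $[0,T]$ is $Mn$-good. The chance that two or more are bad is at most $M^2Q(n)^2$. By (1.8), the chance that $|X_r(i)-X_r(i-1)|>\log^2M$ for some $i\le M$ is at most $M^{-K}$.

In the remaining case, exactly one block is bad, say the $i$th, and $|X_r(i)-X_r(i-1)|\le\log^2M$. If $[0,T]$ is not $Mn$-good, then

$$|X_r(t)-X_r(s)|>c\sqrt{t-s}\qquad\text{for all integers }0\le s<i\le t\le M.$$

For otherwise one could cross the first $s$ blocks by their own chains, take a single step from $sr$ to $tr$, and cross the remaining blocks by their own chains. Setting $t=i$, and then $s=i-1$, gives

$$|X_r(i-1)-X_r(i-1-j)|>c\sqrt j-\log^2M\qquad\text{for }0\le j\le i-1,$$

$$|X_r(i+j)-X_r(i)|>c\sqrt j-\log^2M\qquad\text{for }0\le j\le M-i.$$

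These two events, and the event that block $i$ is bad, are independent. The increments over blocks are independent and identically distributed, so (1.11a) applies in both directions. This case therefore contributes at most

$$Q(n)\,M^{2\varepsilon}\sum_{i=1}^Mi^{-\lambda}(M+1-i)^{-\lambda}.$$

The sum is at most $2(M/2)^{-\lambda}\sum_{i\le M}i^{-\lambda}=M^{-\theta+o(1)}$. Take $2\varepsilon<\theta-\theta'$ to get (3.4).

To iterate, fix $0<\gamma<1/(2+\theta)$ and take $K>\theta+1/\gamma$. Choose a small $u_0>0$, and then $n_0$ with $Q(n_0)\le u_0$. Put

$$M_j=\lfloor u_j^{-\gamma}\rfloor,\qquad n_{j+1}=M_jn_j,\qquad u_{j+1}=u_jM_j^{-\theta'}.$$

If $u_0$ is small enough, then (3.4) applies to every $M_j$, and

$$M_j^2u_j^2\le\tfrac13u_{j+1},\qquad M_j^{-K}\le\tfrac13u_{j+1}.$$

The first inequality holds because $M_j^{2+\theta'}u_j\le u_j^{1-\gamma(2+\theta)}$, and the second because $u_j>(M_j+1)^{-1/\gamma}$. By induction,

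$$Q(n_j)\le u_j=u_0(n_j/n_0)^{-\theta'}.$$

Also $n_j\to\infty$ and $n_{j+1}\le Cn_j^{1+\gamma\theta'}$. Since $Q$ is monotone, $Q(n)\le Cn^{-\theta'/(1+\gamma\theta')}$ for all $n\ge n_0$. Let $\theta'\to\theta$ and $\gamma\to0$. □

*Proof of the upper bound in* (1.4). Fix $c_1>c>\zeta(b/(b-a))$. Cut $[0,1)$ into two intervals of equal probability, and treat each one separately in the Poisson model, using (1.10). Each becomes an interval $[0,T)$ with $T$ of order $k$. It is enough to find, with probability tending to one, a $c_1$-chain for $X$ from $0$ to $T$ with steps between $f^*k^{1-b}$ and $f_*k^{1-a}$.

Let $m$ be the least multiple of $3$ for which $\ell=T/m\le f_*k^{1-a}/5$, and put $x_i=i\ell$ for $0\le i\le m$. Choose $\rho$ between $k^{1-b}$ and $2k^{1-b}$ so that $\ell/\rho$ is an integer. Put

$$d=\rho\log^5k,\qquad n=\ell/d.$$

For large $k$, steps in $[d,5\ell]$ are permitted. Now $m$ is of order $k^a$ and $n=k^{b-a+o(1)}$. So

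$$m\,n^{1-2\lambda}\,k^{o(1)}=k^{b-(b-a)\nu(c)+o(1)}\to0. \tag{3.5}$$

*Case 1:* $\lambda\le1$. Here $\theta=2\lambda-1$. By (3.3) and (3.5), with probability tending to one, all $m$ intervals $[x_{i-1},x_i]$ are $n$-good. Join their chains.

*Case 2:* $\lambda>1$. Here $\theta=\lambda$, and some of the $x_i$ may have to be avoided. Let $G$ be the set of multiples of $\rho$ in $[0,T)$. With probability tending to one, the following statements all hold.

(i) $|X(t+\rho)-X(t)|\le\sqrt{d/\log k}$ for all $t\in G$.

(ii) The intervals $[x_0,x_1]$, $[x_{m-2},x_m]$ and $[x_{m-1},x_m]$ are $n$-good.

(iii) Whenever $j\le i+5$, $t\in G$ and $x_{i+1}\le t\le x_{j-1}$, at least one of $[x_i,t]$ and $[t,x_j]$ is $n$-good.

Indeed, (i) follows from (1.8), and (ii) from (3.3). The two intervals in (iii) are independent and have length at least $\ell\ge n$. So (iii) fails with chance at most $Cm(\ell/\rho)Q(n)^2$, which tends to $0$ by (3.3) and (3.5).

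Assume (i)–(iii). Let $R$ consist of $0$ and all points which can be reached from $0$ by a $c_1$-chain with steps in $[d,5\ell]$. We claim:

(3.6) There are no indices $i<i'<j'<j\le i+5$ with $x_i,x_{i'}\in R$ and $x_{j'},x_j\notin R$.

If there were, some $t\in G$ with $x_{i'}\le t<x_{j'}$ would have $t\in R$ and $t+\rho\notin R$. The interval $[t,x_j]$ is not $n$-good, because $t\in R$ and $x_j\notin R$. So $[x_i,t]$ is $n$-good, by (iii), and its chain has steps in $[d,4\ell]$. Move the last point of that chain from $t$ to $t+\rho$. By (i), for large $k$ the result is a $c_1$-chain with steps in $[d,5\ell]$. Since $x_i\in R$, this puts $t+\rho$ in $R$, a contradiction.

Now group $x_0,\dots,x_{m-1}$ into consecutive triples. By (ii), the first triple has at least two members in $R$. By (3.6), this property passes from each triple to the next. So $x_{m-2}$ or $x_{m-1}$ is in $R$, and (ii) shows that $T=x_m$ is in $R$. □

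## 4. The Effect of Bias

Write $f_I=p_I/|I|$ for the average of $f$ over $I$. For $x\in I\in\pi$,

$$\Delta_\pi(x)=\sqrt{\frac{f_I}{f(x)}}\left[Z_I+\sqrt{kp_I}\;\frac{f_I-f(x)}{f_I}\right]. \tag{4.1}$$

Where $f$ has nonzero slope, the second term is of order $k^{1/2}|I|^{3/2}$. In effect, bias limits the widths to $k^{-1/3}$, which suggests taking $a=1/3$ and $b=1$ in (1.4). Some care is needed, because $f'$ may be discontinuous and unbounded.

*Proof of the lower bound in* (1.6). Fix $0<c<\zeta(3/2)$, and choose $0<a<1/3$ with $c<\zeta(1/(1-a))$.

The derivative $f'(x)$ exists and differs from $0$ for a set of $x$ of positive measure. As $I$ shrinks to such an $x$, the ratio $(f_I-\inf_If)/|I|$ tends to $|f'(x)|/2$. Also, $\int_I(f-\inf_If)$ increases with $I$. So the ratio is bounded away from $0$ over all cells containing $x$. Consequently, there is a $\delta>0$ and a Borel set $A\subset(0,1)$ of positive measure such that

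$$f_I-\inf_If\ge\delta|I|\qquad\text{for every cell }I\text{ which meets }A. \tag{4.2}$$

Next, with probability tending to one,

$$|Z_I|\le\log k\qquad\text{for all cells with }|I|\ge k^{-a}. \tag{4.3}$$

To see this, consider the $O(k^2)$ cells of width at least $k^{-a}/2$ whose endpoints are multiples of $1/k$. By Bernstein's inequality, each has $|Z_I|>\frac12\log k$ with chance at most $2\exp(-C^{-1}\log^2k)$. Any cell in (4.3) lies between two of these, whose expected counts differ from its own by at most $2f^*$.

Assume (4.3), and take the data point in $A$ given by (2.1), with $b=1$ and $\eta=1/4$. Let $\pi$ be any partition, and $I$ the cell containing this point.

*Case 1:* $|I|>k^{-a}$. By (4.2) and (4.3),

$$\sqrt{k|I|}\,\sup_I(H_\pi-f)\ge\delta k^{(1-3a)/2}-\sqrt{f^*}\log k\to\infty.$$

On $I$, both $f$ and $H_\pi$ are positive and at most $2f^*$ for large $k$, by (4.3). So $\sup\Delta_\pi$ and $\sup\tilde\Delta_\pi$ both exceed $c$.

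*Case 2:* $|I|\le k^{-a}$. Put $D=N_I-kp_I$. By (2.2), $D>c\sqrt{kp_I}+1/2$. Choose $y\in I$ with $f(y)=f_I$. Then $\Delta_\pi(y)=Z_I>c$. Since $c^2<1/2$, we also have $D(D-c^2)>c^2kp_I$, that is, $D^2>c^2N_I$. So $\tilde\Delta_\pi(y)=D/\sqrt{N_I}>c$. □

*Proof of the upper bound in* (1.6). Fix $c>\zeta(3/2)$ and $\eta>0$. Then $\lambda>3/4$, so the exponent $\theta$ in (3.3) exceeds $1/2$. Write $\operatorname{osc}_Jf=\sup_Jf-\inf_Jf$. Call a cell $J$ *flat* if

$$|J|\le k^{-1/3}\qquad\text{and}\qquad\sqrt{kp_J}\,\operatorname{osc}_Jf\le\eta.$$

A subcell of a flat cell is flat. Because $f$ is uniformly continuous, there are numbers $\tau_k\to\infty$ such that every cell with $kp_J\le2\tau_k$ is flat.

Start from $[0,1)$, and keep splitting each cell which is not flat into two cells of equal probability. The process ends in a partition $\mathcal J$ into flat cells, each with $kp_J>\tau_k$. A cell of generation $g$ has $kp_J=T_g$, where $T_g=2^{-g}kp_{[0,1)}$.

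Let $V<\infty$ be the total variation of $f$ on $[0,1]$. In generation $g$, at most $V\sqrt{T_g}/\eta$ cells violate the second condition for flatness. Fewer than $k^{1/3}$ violate the first, and if any does, then $k^{1/3}<\sqrt{T_g/f_*}$. Every member of $\mathcal J$ has a parent which is not flat. So $\mathcal J$ has at most $C\sqrt{T_g}$ members in generation $g$.

Apply (1.10) to each of the two cells of generation $1$. In the Poisson model, require the image of each $J\in\mathcal J$ to be $n$-good, where $n=T_g/\log T_g$ if $J$ is of generation $g$. The chance that some requirement fails is at most

$$C\sum_{g:\,T_g>\tau_k}\sqrt{T_g}\;Q(T_g/\log T_g).$$

By (3.3), the terms are $O(T_g^{-\varepsilon})$ for some $\varepsilon>0$. The $T_g$ form a geometric progression, so the sum is $O(\tau_k^{-\varepsilon})$. With probability tending to one, then, there is a partition $\pi$ such that

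(4.4) every $I\in\pi$ is flat, with $|Z_I|\le c$ and $kp_I\ge\log\tau_k$.

For this partition, $f_I/f(x)$ and $H_\pi(x)/f(x)$ tend to $1$, uniformly in $x\in I\in\pi$. By (4.1), both $\sup|\Delta_\pi|$ and $\sup|\tilde\Delta_\pi|$ are at most $c+\eta/f_*+o(1)$. □

The construction just given uses $f$. With more smoothness, an estimate of $f$ will do.

(4.5) **Corollary.** *There is a rule for computing a partition* $\hat\pi$ *from the data alone, with the following property. If* $f$ *is positive and nonconstant on* $[0,1]$, *and has a bounded second derivative on a neighborhood of* $[0,1]$, *then* $\sup_x|\tilde\Delta_{\hat\pi}(x)|\to\zeta(3/2)$ *in probability.*

*Proof.* Let $\hat f(x)$ be the fraction of the data within $k^{-1/5}$ of $x$, divided by $2k^{-1/5}$. Taylor's theorem and the argument for (4.3) give

$$\sup_{[0,1]}|\hat f-f|=O_P(k^{-2/5}\log k).$$

Call $\pi$ *eligible* if its cut points are rational, its widths are at most $2k^{-1/3}$, and $H_\pi>\hat f/2$ on $[0,1)$. Let $S(\pi)=\sup|\tilde\Delta_\pi|$, and define $\hat S(\pi)$ in the same way with $\hat f$ in place of $f$. Take $\hat\pi$ to be the first eligible partition, in some fixed enumeration, which minimizes $\hat S$ to within $1/k$. If none is eligible, use a single cell.

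Uniformly over eligible $\pi$,

$$|\hat S(\pi)-S(\pi)|=O_P(k^{1/3-2/5}\log k)=o_P(1).$$

Move the interior cut points of the partition (4.4) slightly to the left, to rational positions. This leaves the counts unchanged and alters $S$ by as little as desired. With probability tending to one, the result is eligible. So $S(\hat\pi)\le\zeta(3/2)+o_P(1)$. The reverse inequality is part of (1.6). □

## 5. Examples

The examples show how the limits change when the cut points are restricted, or when the conditions in (1.6) fail. The first asks whether the optimum can be reached just by subdividing a histogram with equal cells.

(5.1) *Example.* Assume (1.1), and fix $0<a<b\le1$. Cut $[0,1)$ into $\lceil k^a\rceil$ equal blocks. Allow only partitions which refine this one and have all widths at least $k^{-b}$. Then both infima in (1.4) converge in probability to

$$\zeta\left(\frac{\max(b,2a)}{b-a}\right).$$

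So keeping the original cut points costs nothing if $a\le b/2$, but raises the limit if $a>b/2$.

*Proof.* If $c$ exceeds the displayed value, then $(b-a)\theta>a$. Put $n=k^{b-a}/\log k$. By (3.3), in the Poisson model the images of all the blocks are $n$-good, except with chance $O(k^aQ(n))\to0$. The resulting cells have width at least $k^{-b}$ for large $k$. Divide the blocks into two runs of probability at most $2/3$ each, and apply (1.10). This gives the upper bound.

If $2a\le b$, the lower bound is in (1.4). Otherwise, take $0<c<\zeta(2a/(b-a))$, so that $(b-a)\lambda<a$. Work in the Poisson model, with the blocks inside a fixed interval of probability at most $2/3$. Put $r=k^{1-b}$, and restart $X$ at the left end of each block. By (1.11b), the inequality $X_r(u)>c\sqrt u-\eta$ holds throughout a given block with chance at least $k^{-(b-a)\lambda+o(1)}$. The blocks are independent and their number is of order $k^a$. So with probability tending to one, the inequality holds throughout some block. In any permitted partition, the first cell of that block has $Z_I>c-\eta/\sqrt{f_*}$. □

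(5.2) *Example.* If $f$ is uniform on $[0,1]$, the histogram with one cell equals $f$, and $\inf_\pi\sup|\Delta_\pi|=0$. So constant densities must be excluded from (1.6). An arbitrarily small fixed linear tilt moves the limit from $0$ to $0.5508\ldots$.

(5.3) *Example.* Assume (1.1). Let $0<\alpha<1$, and suppose that for every cell $I$,

$$C^{-1}|I|^\alpha\le\operatorname{osc}_If\le C|I|^\alpha.$$

A standard instance is $f(x)=1+\varepsilon\sum_{j\ge0}L^{-\alpha j}\cos(2\pi L^jx)$ on $[0,1]$, with $L$ a large integer and $\varepsilon>0$ small; see [8, Chap. 11]. Then

$$\inf_\pi\sup_x|\Delta_\pi(x)|\to\zeta\Big(1+\frac1{2\alpha}\Big)\quad\text{in probability}.$$

For $\alpha=1/2$ the limit is exactly $1$. As $\alpha$ varies, every number above $\zeta(3/2)$ occurs. In particular, absolute continuity cannot be weakened to continuity in (1.6).

*Proof.* Put $a_0=1/(2\alpha+1)$, so that $1/(1-a_0)=1+1/(2\alpha)$. If $a_0<a<1$, then uniformly over cells of width at most $k^{-a}$, the bias term in (4.1) tends to $0$ and the factor in front tends to $1$. So (1.4), with $b=1$, gives the upper bound $\zeta(1/(1-a))$.

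Now let $0<a<a_0$. If $\pi$ has a cell $I$ wider than $k^{-a}$, then

$$\sup|\Delta_\pi|\ge\frac{\sqrt{k|I|}\,\operatorname{osc}_If}{2\sqrt{f^*}}\ge C^{-1}k^{(1-a/a_0)/2}\to\infty.$$

For the remaining partitions, $\sup|\Delta_\pi|\ge\max|Z_I|$, because $f$ takes the value $f_I$ in each cell. So (1.4) gives the lower bound $\zeta(1/(1-a))$. Let $a$ tend to $a_0$ from both sides. □
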